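# Deterministic Complexity of Viscosity Selection under an Error Bound: Zero-Sum Games with Separate and with Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity subgradient extragradient algorithm of Wairojjana et al. converges in norm to the solution of a monotone variational inequality that a contraction selects. We determine how far its speed can be improved on Lipschitz problems that satisfy an error bound with constant $\kappa$ and exponent $\theta\in(0,1]$. For convex–concave zero-sum games in which each player has a separate feasible set, a new method that knows the problem constants reaches accuracy $\varepsilon$ with $O(\kappa^{1/\theta}\varepsilon^{1-2/\theta})$ evaluations and projections. No deterministic method achieves a better order, even for bilinear games on polyhedra. If the players share a polyhedral feasible set, every deterministic method needs $\Omega(\kappa^{1/\theta}\varepsilon^{-2/\theta})$ projections, even when the bilinear payoff is known. The viscosity algorithm with suitable parameters attains this second order. The lower bounds are worst-case bounds for normalized problems with $\kappa\ge10$ and $\varepsilon\le1/6$, in a dimension that grows with $\kappa$ and $1/\varepsilon$.

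**Keywords:** viscosity method; subgradient extragradient method; equilibrium selection; error bound; lower complexity bound

## 1. Introduction

Let $\mathbb H$ be a real Hilbert space, let $\mathcal C\subset\mathbb H$ be nonempty, closed and convex, and let $F:\mathbb H\to\mathbb H$. The variational inequality $VI(F,\mathcal C)$ asks for

$$u\in\mathcal C\quad\text{with}\quad\langle F(u),v-u\rangle\ge0,\quad\forall v\in\mathcal C.\tag{1}$$

Write $S$ for its solution set and $N_{\mathcal C}$ for the normal cone. Put $d(u)=\operatorname{dist}(u,S)$ and, for $u\in\mathcal C$, define the residual $r(u)=\operatorname{dist}(0,F(u)+N_{\mathcal C}(u))$.

Let $f:\mathbb H\to\mathbb H$ be a contraction with constant $\rho\in[0,1)$. Our task is to approximate the *viscosity solution* $u^*=P_S(f(u^*))$ from a starting point $u_0$, under the following conditions:

**(b1)** $S$ is nonempty.

**(b2)** $F$ is monotone on $\mathcal C$ and $1$-Lipschitz on $\mathbb H$.

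**(b3)** $\|u_0-u^*\|\le\frac12$ and $\|f(u^*)-u^*\|\le\frac12$.

**(b4)** For some $\kappa\ge1$ and $\theta\in(0,1]$, we have $d(u)\le\kappa\,r(u)^\theta$ for all $u\in\mathcal C$ with $d(u)\le2/(1-\rho)$.

The numerical constants in (b2) and (b3) are normalizations, obtained by rescaling $F$ and the space. Solvable affine problems on finite-dimensional polyhedra satisfy (b4) with $\theta=1$ and some $\kappa$ [2].

Censor et al. [3] replaced the second projection of Korpelevich's method [4] by a projection onto a half-space. For an operator $G$ and a step size $\zeta$, their step from $u$ to $z$ is

$$\begin{cases}v=P_{\mathcal C}[u-\zeta G(u)],\\ \mathbb H_u=\{w\in\mathbb H:\langle u-\zeta G(u)-v,w-v\rangle\le0\},\\ z=P_{\mathbb H_u}[u-\zeta G(v)].\end{cases}\tag{2}$$

Wairojjana et al. [1], building on the adaptive method of Yang et al. [5] and on Moudafi's viscosity method [6], proposed Algorithm 1. We omit their stopping test $u_n=v_n$, which can halt at a solution other than $u^*$.

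> **Algorithm 1** (Wairojjana et al. [1])
>
> **Step 0:** Choose $\mu\in(0,1)$, $\zeta_0>0$ and weights $\beta_n\in(0,1)$ with $\beta_n\to0$ and $\sum\beta_n=\infty$.
>
> **Step 1:** Obtain $v_n,z_n$ from (2) with $u=u_n$, $G=F$, $\zeta=\zeta_n$. Set $u_{n+1}=\beta_nf(u_n)+(1-\beta_n)z_n$.
>
> **Step 2:** Let $\omega_n=\langle F(u_n)-F(v_n),z_n-v_n\rangle$. If $\omega_n\le0$, keep $\zeta_{n+1}=\zeta_n$. Otherwise set $\zeta_{n+1}=\min\{\zeta_n,\ \mu(\|u_n-v_n\|^2+\|z_n-v_n\|^2)/(2\omega_n)\}$. Repeat from Step 1.

They prove strong convergence, without a rate. Their two finite-dimensional test problems suggest the question studied here. Example 1 of [1] has an affine operator on a general polyhedron. Example 3 of [1] is in fact a zero-sum game on a box, with payoff $\frac12x^2-\cos x+xy-\frac12y^2+\cos y$. It therefore satisfies one more condition:

**(b5)** $\mathbb H=\mathbb H_1\times\mathbb H_2$, $\mathcal C=X\times Y$ and $F=(\nabla_x\Phi,-\nabla_y\Phi)$, where $\Phi$ is differentiable on $\mathbb H$ and convex–concave on $X\times Y$.

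Both test problems have a unique solution. We show that the two forms have different complexities once there are several solutions to select from.

A *call* is one evaluation of $F$, $P_{\mathcal C}$ or $f$. A *deterministic method* knows $u_0,\rho,\kappa,\theta$, and it chooses each call and its output as an arbitrary function of the earlier answers. Under (b1)–(b4), the worst-case number of calls needed to come within $\varepsilon$ of $u^*$ has the following order.

| Problem class | Order | Upper bound | Lower bound |
|---|---|---|---|
| Games satisfying (b5), or only bilinear games on products of polyhedra | $\kappa^{1/\theta}\varepsilon^{1-2/\theta}$ | Algorithm 2 (Theorem 1) | Theorem 3(i) |
| All monotone problems, or only affine problems on polyhedra | $\kappa^{1/\theta}\varepsilon^{-2/\theta}$ | Algorithm 1 (Theorem 2) | Theorem 3(ii) |

The hidden constants depend only on $\rho$ and $\theta$. The lower bounds require $\kappa\ge10$, $\varepsilon\le1/6$ and a sufficiently large dimension. For $\theta=1$, the optimal errors after $N$ calls are of order $\kappa/N$ and $\sqrt{\kappa/N}$. Algorithm 1 with a fixed $\zeta_0$ does not reach the first order for any weights (Example 3).

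Some regularity assumption such as (b4) is needed. Without one, Zhang et al. [7] show that selection is intractable for zero-respecting methods, even in convex minimization. Barros et al. [8] obtain the norm rate $N^{-\theta/(4-2\theta)}$ for Halpern iterations of projection-type operators under a Hölder error bound. Regularized extragradient methods for equilibrium selection are analyzed in [9,10], and the linear rate in [9] assumes weak sharpness. Accelerated selection methods exist when the underlying problem is a convex minimization [11]. To our knowledge, no dimension-free norm rate better than $N^{-1/2}$ was known for games under (b4), and no separation between the two rows was known. Theorems 1 and 3 are our main results. Theorem 2 uses the usual comparison with Tikhonov regularization and serves to show that Theorem 3(ii) is tight.

The new method selects a strategy for one player at a time. That player is pulled weakly toward the target, while the opponent is held much more strongly near an equilibrium strategy computed beforehand. Equilibria are interchangeable under (b5), so the strong pull does not spoil the selection, and the unequal pulls permit acceleration.

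Several tools are borrowed. Regularizing the opponent is Nesterov's smoothing [12], whose relation to error bounds was studied by Fercoq [13]. Acceleration for unequal moduli is due to [14,15], and Lemma 5 is a version of the catalyst scheme of Lan and Li [16]. The lower bounds use the resisting oracle of Nemirovski and Yudin [17], and Example 1 uses a difference chain as in Ouyang and Xu [18].

Section 2 collects elementary facts, Section 3 proves the upper bounds, and Section 4 constructs the hard problems.

## 2. Background

We use three standard facts [19,20]:

- Under (b1) and (b2), $S$ is closed and convex.
- A variational inequality whose operator is Lipschitz and strongly monotone on $\mathcal C$ has exactly one solution.
- Under (b5), $S$ is the set of saddle points of $\Phi$ on $X\times Y$, and it is a product $X^*\times Y^*$.

For $\delta\in(0,1]$, define $K(\delta)=\kappa^{1/\theta}\delta^{1-1/\theta}$, so that $K(\delta)\ge\kappa$. Since $\kappa r^\theta=\delta^{1-\theta}(K(\delta)r)^\theta$, we have

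$$\min\{\delta,K(\delta)r\}\le\kappa r^\theta\le\max\{\delta,K(\delta)r\},\quad\forall r\ge0.\tag{3}$$

A vector $e$ is a *feasible direction* at $u\in\mathcal C$ if $u+te\in\mathcal C$ for small $t>0$.

**Lemma 1.** *Assume (b1) and (b2).*

*(i) If $e$ is a feasible direction at $u\in\mathcal C$, then $-\langle F(u),e\rangle\le r(u)\|e\|$.*

*(ii) Let $w\in\mathcal C$ and $p\in F(w)+N_{\mathcal C}(w)$. Then $\langle F(v),v-w\rangle\ge\langle p,v-w\rangle$ for all $v\in\mathcal C$, and $\langle p,w-v\rangle\ge0$ for all $v\in S$.*

*(iii) If $A$ is nonempty, closed and convex, then $\langle a-P_Aa,x-P_Aa\rangle\le\operatorname{dist}(a,A)\operatorname{dist}(x,A)$.*

**Proof.** Normal vectors have nonpositive inner product with feasible directions. This gives (i) and, with monotonicity, the first part of (ii). For $v\in S$ we have $\langle F(v),v-w\rangle\le0$, which gives the second part. For (iii), use $\langle a-P_Aa,P_Ax-P_Aa\rangle\le0$ and the Cauchy–Schwarz inequality. □

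**Lemma 2** (cf. [3])**.** *If $G$ is $\ell$-Lipschitz on $\mathbb H$, then for every $w\in\mathcal C$ the step (2) satisfies*

$$\|z-w\|^2\le\|u-w\|^2-(1-\zeta\ell)\big(\|u-v\|^2+\|z-v\|^2\big)-2\zeta\langle G(v),v-w\rangle.$$

**Proof.** Since $w\in\mathcal C\subset\mathbb H_u$, the projection inequality gives

$$\begin{aligned}\|z-w\|^2&\le\|u-w\|^2-\|u-z\|^2+2\zeta\langle G(v),w-z\rangle\\&=\|u-w\|^2-\|u-v\|^2-\|z-v\|^2+2\langle u-\zeta G(v)-v,z-v\rangle-2\zeta\langle G(v),v-w\rangle.\end{aligned}$$

Since $z\in\mathbb H_u$, the fourth term is at most $2\zeta\langle G(u)-G(v),z-v\rangle\le\zeta\ell(\|u-v\|^2+\|z-v\|^2)$. □

An *epoch* of length $T$ for $G$, started at $u\in\mathbb H$, consists of $T$ consecutive steps (2) with $\zeta=\frac12$. Its *mean* $u'\in\mathcal C$ is the average of the projected points $v_1,\dots,v_T$. Its *end point* $u''$ is the last point $z$. If $G$ is $2$-Lipschitz, summing Lemma 2 gives

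$$\frac1T\sum_{i=1}^T\langle G(v_i),v_i-w\rangle\le\frac1T\big(\|u-w\|^2-\|u''-w\|^2\big),\quad\forall w\in\mathcal C.\tag{4}$$

## 3. Algorithm and Corresponding Complexity Theorems

Each iteration of the following method approximates $P_S(f(u_n))$.

> **Algorithm 2** Selection by One Player at a Time
>
> **Step 0:** Put $\nu=(1+\rho)/2$ and $n=0$.
>
> **Step 1:** Write $f(u_n)=(a,a')$. Let $J=J_n$ be the least integer with $12\cdot2^{-J}\le(\nu-\rho)\nu^n$. Set
> $$\delta=4^{-J},\qquad K=K(\delta),\qquad T=\lceil96K\rceil,\qquad\gamma=24/T.$$
> All epochs below have length $T$.
>
> **Step 2:** Put $\bar u=f(u_n)$. Repeat $2J$ times: replace $\bar u$ by the mean of an epoch for $F+\gamma(\cdot-\bar u)$ started at $\bar u$. Call the result $(\bar x,\bar y)$.
>
> **Step 3:** Put $x^+=a$. For $\sigma=2^{-1},2^{-2},\dots,2^{-J}$, run the following *stage* with
> $$G_\sigma(x,y)=F(x,y)+\gamma\big(\sigma^2(x-a),\ y-\bar y\big).$$
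> Set $x_0=\xi_0=x^+$, $y_0=\bar y$ and $m=4/\sigma$. For $k=0,\dots,m-1$:
>
> - set $\lambda_k=2/(k+2)$ and $\tilde x_k=(1-\lambda_k)x_k+\lambda_k\xi_k$;
> - run an epoch for $G_\sigma$ from $(\tilde x_k,y_k)$, with mean $(x_{k+1},y_{k+1})$ and end point $(x_k'',y_k'')$;
> - set $\xi_{k+1}=\xi_k+(x_k''-\tilde x_k)/\lambda_k$.
>
> End the stage by setting $x^+=x_m$.
>
> **Step 4:** Repeat Step 3 with the players exchanged, using $-\Phi,a',\bar x$ in place of $\Phi,a,\bar y$, to obtain $y^+$. Set $u_{n+1}=(x^+,y^+)$, increase $n$ and go to Step 1.

**Remark 1.** We have $J\ge1$, $K\gamma\le\frac14$ and $\gamma\le\frac14$. Every operator used in an epoch is therefore $2$-Lipschitz, and (4) holds with $1/T=\gamma/24$. The method needs $\kappa$, $\theta$, $\rho$ and the normalizations in (b2) and (b3).

In Lemmas 3–5 we assume (b1)–(b5) and consider one iteration with $d(f(u_n))\le1$. Put $x^*=P_{X^*}(a)$ and $y^*=P_{Y^*}(\bar y)$, and note that $\|a-x^*\|\le1$.

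**Lemma 3.** *Step 2 ends with $d(\bar x,\bar y)\le2\delta$.*

**Proof.** Consider one repetition, started at a point $c$ with $d(c)\le1$ and having mean $c'$. Let $w$ solve $VI(G,\mathcal C)$ for $G=F+\gamma(\cdot-c)$. Then $\gamma(c-w)\in F(w)+N_{\mathcal C}(w)$, so Lemma 1(ii) gives

$$\|c-w\|^2+\|w-P_Sc\|^2\le d(c)^2.$$

Hence $d(w)\le1$ and $r(w)\le\gamma d(c)$. By (b4) and (3), $d(w)\le\max\{\delta,d(c)/4\}$.

Strong monotonicity gives $\langle G(v),v-w\rangle\ge\gamma\|v-w\|^2$ on $\mathcal C$. Thus (4) and convexity yield $\|c'-w\|^2\le\|c-w\|^2/24$, and so $\|c'-w\|\le d(c)/4$. It follows that

$$d(c')\le\max\{2\delta,d(c)/2\}\le1.$$

Applying this $2J$ times proves the lemma. □

The next lemma bounds the bias caused by the unequal pulls.

**Lemma 4.** *In each stage, the solution $w=(x_\sigma,y_\sigma)$ of $VI(G_\sigma,\mathcal C)$ satisfies $\|x_\sigma-x^*\|\le2\sigma$ and $\|y_\sigma-\bar y\|\le2\sigma$.*

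**Proof.** We have $\delta\le\sigma^2\le\frac14$, and $\|\bar y-y^*\|\le2\sigma^2$ by Lemma 3. The vector $p=\gamma(\sigma^2(a-x_\sigma),\bar y-y_\sigma)$ lies in $F(w)+N_{\mathcal C}(w)$. Because $S$ is a product, $(x^*,y^*)\in S$. Lemma 1(ii) therefore gives

$$\sigma^2\langle a-x_\sigma,x_\sigma-x^*\rangle+\langle\bar y-y_\sigma,y_\sigma-y^*\rangle\ge0.\tag{5}$$

Expanding both inner products into squared norms, we get

$$\sigma^2\big(\|a-x_\sigma\|^2+\|x_\sigma-x^*\|^2\big)+\|\bar y-y_\sigma\|^2+\|y_\sigma-y^*\|^2\le\sigma^2+4\sigma^4\le2\sigma^2.$$

So $\|a-x_\sigma\|^2\le2$ and $d(w)\le\sqrt2$, and (b4) applies at $w$.

By Lemma 1(iii), the first inner product in (5) is at most $d(w)-\|x_\sigma-x^*\|^2$. Expanding only the second one now gives

$$2\sigma^2\|x_\sigma-x^*\|^2+\|\bar y-y_\sigma\|^2\le2\sigma^2d(w)+4\sigma^4.\tag{6}$$

Consequently,

$$K^2r(w)^2\le K^2\|p\|^2\le\tfrac1{16}\big(6\sigma^4+2\sigma^2d(w)\big).$$

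If $d(w)>\sigma^2$, then $d(w)>\delta$, and (b4) and (3) give $d(w)^2\le K^2r(w)^2\le d(w)^2/2$, which is impossible. Hence $d(w)\le\sigma^2$. Now (6) gives $\|x_\sigma-x^*\|^2\le3\sigma^2$ and $\|\bar y-y_\sigma\|^2\le6\sigma^4\le4\sigma^2$. □

**Lemma 5.** *If a stage starts with $\|x_0-x^*\|\le8\sigma$, it ends with $\|x_m-x^*\|\le4\sigma$.*

**Proof.** We have $G_\sigma=(\nabla_x\Psi,-\nabla_y\Psi)$ for

$$\Psi(x,y)=\Phi(x,y)+\frac{\gamma\sigma^2}2\|x-a\|^2-\frac\gamma2\|y-\bar y\|^2.$$

For $x\in X$, let $h(x)=\max_{y\in Y}\Psi(x,y)$, attained at $\hat y(x)$. Since $(x_\sigma,y_\sigma)$ is the saddle point of $\Psi$, we have $\hat y(x_\sigma)=y_\sigma$. Strong concavity and strong convexity give, on $X\times Y$,

$$\Psi(x,y)\le h(x)-\frac\gamma2\|y-\hat y(x)\|^2,\qquad h(x)-h(x_\sigma)\ge\frac{\gamma\sigma^2}2\|x-x_\sigma\|^2.\tag{7}$$

For $v=(x^v,y^v)\in\mathcal C$ and $(x,y)\in\mathcal C$, the gradient inequalities give

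$$\langle G_\sigma(v),v-(x,y)\rangle\ge\Psi(x^v,y)-\Psi(x,y^v)+\frac\gamma2\|y^v-y\|^2.$$

The right side is convex in $v$, so (4) implies

$$\Psi(x_{k+1},y)-\Psi(x,y_{k+1})+\frac\gamma2\|y_{k+1}-y\|^2\le\frac\gamma{24}\big(\|\tilde x_k-x\|^2-\|x_k''-x\|^2+\|y_k-y\|^2\big).$$

Take $y=\hat y(x_{k+1})$. For any $\eta\in\mathbb H_2$, bound $\|y_k-y\|^2$ by $3(\|y_k-\eta\|^2+\|\eta-y_{k+1}\|^2+\|y_{k+1}-y\|^2)$. For every $x\in X$, this yields

$$\begin{aligned}h(x_{k+1})+\frac{3\gamma}8\|y_{k+1}-\hat y(x_{k+1})\|^2\le{}&\Psi(x,y_{k+1})+\frac\gamma8\|y_{k+1}-\eta\|^2+\frac\gamma8\|y_k-\eta\|^2\\&+\frac\gamma{24}\big(\|\tilde x_k-x\|^2-\|x_k''-x\|^2\big).\end{aligned}\tag{8}$$

Define the nonnegative quantities

$$V_k=h(x_k)-h(x_\sigma)+\frac{3\gamma}8\|y_k-\hat y(x_k)\|^2\quad(k\ge1),\qquad Z_k=\frac\gamma{24}\|\xi_k-x_\sigma\|^2\quad(k\ge0).$$

**Case 1:** $k=0$. Take $x=x_\sigma$ and $\eta=y_\sigma$ in (8). Since $\lambda_0=1$, (7) gives

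$$V_1+Z_1\le Z_0+\frac\gamma8\|\bar y-y_\sigma\|^2.\tag{9}$$

**Case 2:** $k\ge1$. Take $x=(1-\lambda_k)x_k+\lambda_kx_\sigma$ and $\eta=\hat y(x_k)$. Then $\tilde x_k-x=\lambda_k(\xi_k-x_\sigma)$ and $x_k''-x=\lambda_k(\xi_{k+1}-x_\sigma)$. By convexity and (7),

$$\Psi(x,y_{k+1})\le(1-\lambda_k)\Big(h(x_k)-\frac\gamma2\|y_{k+1}-\eta\|^2\Big)+\lambda_kh(x_\sigma).$$

Since $1-\lambda_k\ge\frac13$, both $(1-\lambda_k)\frac\gamma2$ and $(1-\lambda_k)\frac{3\gamma}8$ are at least $\frac\gamma8$. So (8) gives

$$V_{k+1}+\lambda_k^2Z_{k+1}\le(1-\lambda_k)V_k+\lambda_k^2Z_k.\tag{10}$$

Because $(1-\lambda_k)/\lambda_k^2\le1/\lambda_{k-1}^2$, inequality (10) shows that $V_k/\lambda_{k-1}^2+Z_k$ is nonincreasing. Combining this with (7), (9), Lemma 4 and $m=4/\sigma$, we obtain

$$\|x_m-x_\sigma\|^2\le\frac{\frac13\|x_0-x_\sigma\|^2+\|\bar y-y_\sigma\|^2}{\sigma^2(m+1)^2}\le\frac{\frac{100}3\sigma^2+4\sigma^2}{16}\le4\sigma^2.$$

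Adding $\|x_\sigma-x^*\|\le2\sigma$ finishes the proof. □

**Theorem 1.** *Assume (b1)–(b5). Algorithm 2 satisfies $\|u_n-u^*\|\le\nu^n/2$ for all $n$. For $0<\varepsilon<\frac12$, it reaches accuracy $\varepsilon$ within $c\,\kappa^{1/\theta}\varepsilon^{1-2/\theta}$ calls, where $c$ depends only on $\rho$ and $\theta$.*

**Proof.** **Claim 1:** If $d(f(u_n))\le1$, then $\|u_{n+1}-P_S(f(u_n))\|\le6\cdot2^{-J_n}$.

The first stage has $\sigma=\frac12$ and starts within distance $1$ of $x^*$. Since $\sigma$ is halved between stages, Lemma 5 applies to each of them and gives $\|x^+-P_{X^*}a\|\le4\cdot2^{-J_n}$. By symmetry, $\|y^+-P_{Y^*}a'\|\le4\cdot2^{-J_n}$. The claim follows because $P_S(a,a')=(P_{X^*}a,P_{Y^*}a')$.

**Claim 2:** $\|u_n-u^*\|\le\nu^n/2$.

This holds for $n=0$ by (b3). If it holds for $n$, then $d(f(u_n))\le\|f(u_n)-u^*\|\le\frac\rho2+\frac12\le1$. Since $P_S\circ f$ is a $\rho$-contraction that fixes $u^*$, Claim 1 gives

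$$\|u_{n+1}-u^*\|\le\tfrac12\rho\nu^n+\tfrac12(\nu-\rho)\nu^n=\tfrac12\nu^{n+1}.$$

**Claim 3:** The number of calls is as stated.

One iteration evaluates $f$ once and runs $2J+2\sum_{j=1}^J4\cdot2^j\le17\cdot2^J$ epochs. Each epoch makes $3T\le291K$ calls. Moreover,

$$K2^{J}=\kappa^{1/\theta}2^{J(2/\theta-1)},\qquad2^{J_n}\le\frac{24}{(\nu-\rho)\nu^n}.$$

Only iterations with $\nu^n>2\varepsilon$ are needed. Over these, the sum of $\nu^{-n(2/\theta-1)}$ is at most $(2\varepsilon)^{1-2/\theta}/(1-\nu)$. □

We now drop (b5) and return to Algorithm 1.

**Theorem 2.** *Assume (b1)–(b4). Run Algorithm 1 with $\zeta_0=\frac12\le\mu$ in consecutive blocks $j=1,2,\dots$, where block $j$ uses the constant weight $\beta=(4^{-j}/\kappa)^{1/\theta}$ for $\lceil3/((1-\rho)\beta)\rceil$ iterations. Then the error at the end of block $j$ is at most $c\,2^{-j}$. Hence accuracy $\varepsilon\in(0,\frac12)$ is reached within $c'\kappa^{1/\theta}\varepsilon^{-2/\theta}$ calls. The constants $c,c'$ depend only on $\rho$ and $\theta$.*

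**Proof.** By (b2), the quotient in Step 2 is at least $\mu$, so $\zeta_n=\frac12$ throughout. Fix a block and put $\delta=4^{-j}$, so that $\beta=\delta/K(\delta)\le\frac14$. Let $\alpha=2\beta/(1-\beta)\le3\beta$, let $w$ solve $VI(F+\alpha(I-f),\mathcal C)$, and put $p=f(w)-w$. Then $\alpha p\in F(w)+N_{\mathcal C}(w)$.

**Claim 1:** $\|p\|\le2/(1-\rho)$ and $\|w-u^*\|\le2^{1-j}/(1-\rho)$.

Lemma 1(ii) gives $\langle p,w-u^*\rangle\ge0$. With Lemma 1(iii) and (b3), this implies

$$(1-\rho)\|w-u^*\|^2\le\langle f(u^*)-u^*,w-u^*\rangle\le\tfrac12d(w).\tag{11}$$

Thus $d(w)\le\|w-u^*\|\le1/(2(1-\rho))$, and $\|p\|\le\frac12+2\|w-u^*\|\le2/(1-\rho)$. It follows that $r(w)\le6\beta/(1-\rho)$. Then (b4) and (3) give $d(w)\le6\delta/(1-\rho)$, and (11) proves the claim.

**Claim 2:** Within the block, $\|u_{n+1}-w\|^2\le(1-(1-\rho)\beta)\|u_n-w\|^2+4\beta^2\|p\|^2$.

Put $g=f(u_n)-f(w)-(z_n-w)$, so that $u_{n+1}-w=z_n-w+\beta g+\beta p$. We have

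$$\|z_n-w+\beta g\|^2\le\beta\rho\|u_n-w\|^2+(1-\beta)\|z_n-w\|^2-\beta(1-\beta)\|g\|^2,$$

and $2\beta^2\langle p,g\rangle-\beta(1-\beta)\|g\|^2\le\beta^3\|p\|^2/(1-\beta)$. Therefore

$$\|u_{n+1}-w\|^2\le\beta\rho\|u_n-w\|^2+(1-\beta)\|z_n-w\|^2+2\beta\langle p,z_n-w\rangle+\frac{\beta^2\|p\|^2}{1-\beta}.$$

Lemmas 2 and 1(ii) give

$$(1-\beta)\|z_n-w\|^2\le(1-\beta)\|u_n-w\|^2-\frac{1-\beta}2\|z_n-v_n\|^2-2\beta\langle p,v_n-w\rangle.$$

Finally, $2\beta\langle p,z_n-v_n\rangle-\frac{1-\beta}2\|z_n-v_n\|^2\le2\beta^2\|p\|^2/(1-\beta)$. The claim follows because $3/(1-\beta)\le4$.

Iterating Claim 2 over the block gives

$$\|u_{\rm end}-w\|^2\le e^{-3}\|u_{\rm start}-w\|^2+\frac{4\beta\|p\|^2}{1-\rho}.$$

Let $e_j$ be the distance to $u^*$ at the end of block $j$. Since $e^{-3}<\frac1{16}$ and $\beta\le4^{-j}$, Claim 1 yields $e_j\le\frac14e_{j-1}+c_1 2^{-j}$, with $c_1$ depending only on $\rho$. Hence $e_j\le\max\{\frac12,2c_1\}2^{-j}$. Summing the geometrically growing block lengths gives the number of calls. □

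## 4. Worst-Case Illustrations

Fix $\kappa\ge10$, $\theta\in(0,1]$, $\rho\in[0,1)$ and $0<\varepsilon\le\frac16$. For an integer $M\ge1$, put

$$b=9\varepsilon^2\le\tfrac14,\qquad\tau=2\sqrt{Mb},\qquad Q=\{(t,x)\in\mathbb R_+\times\mathbb R_+^M:\ t+\tau x_i\ge b,\ i=1,\dots,M\}.$$

For $(t,x)\ge0$, define the violation $\Delta=\max_i(b-t-\tau x_i)_+$. Raising $t$ by $\Delta$ leads into $Q$, so

$$\operatorname{dist}((t,x),Q)\le\Delta\le b.\tag{12}$$

Examples 1 and 2 live in $E=\mathbb R^{1+M}\times\mathbb R^{1+M}$, with points $u=(t,x;s,y)$. Both will have the solution set $S=Q\times\{0\}$. We take

$$u_0=0,\qquad a=(-\tfrac14,0;0,0),\qquad f(u)=\rho u+(1-\rho)a.$$

Up to a translation, this is the kind of contraction used in the experiments of [1]. It selects

$$u^*=P_S(a)=\big(0,\tfrac b\tau\mathbf 1;0,0\big).$$

Indeed, since $Mb/\tau^2=\frac14$, every $u\in S$ satisfies

$$\langle u^*-a,u-u^*\rangle=\frac b{\tau^2}\sum_{i=1}^M(t+\tau x_i-b)\ge0.$$

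Also $\|u^*\|^2=b/4$ and $\|a-u^*\|^2\le\frac18$, so (b3) holds.

Let $E_k$ be the subspace on which $x_i=y_i=0$ for all $i>k$. In both examples we verify (b4) on all of $\mathcal C$, together with the chain property

$$F(E_k)\subset E_{k+1},\qquad P_{\mathcal C}(E_k)\subset E_{k+1},\qquad0\le k<M.\tag{13}$$

**Example 1** (separate constraints)**.** Let $K=K(2b)$ and $M=\lfloor K/(48\varepsilon)\rfloor\ge1$. For $0\le k\le M$, let $g_k=(1,\tau,\dots,\tau,0,\dots,0)\in\mathbb R^{1+M}$, where $\tau$ is repeated $k$ times. Put

$$\Lambda=\|g_M\|=\sqrt{1+36M^2\varepsilon^2}\le1+6M\varepsilon\le K/4.$$

With the convention $x_0=b/\tau$, define

$$X=\mathbb R_+^{1+M},\qquad Y=\Big\{\sum_{k=0}^Mc_kg_k:\ c_k\ge0,\ \sum_kc_k\le\frac b\Lambda\Big\},\qquad\Phi=\frac12\Big(-st+\sum_{i=1}^My_i(x_{i-1}-x_i)\Big).$$

The operator $F$ given by (b5) is affine, and its linear part is skew with norm at most $1$. The payoff is linear in $(s,y)$, and

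$$\Phi(t,x;g_k)=\tfrac12(b-t-\tau x_k),\qquad0\le k\le M.\tag{14}$$

*Solution set.* Let $u\in\mathcal C$ and $r=r(u)$. Raising $t$ is a feasible direction, so $s\le2r$ by Lemma 1(i). Since $s=\sum c_k$, we get

$$\|(s,y)\|\le\Lambda s\le\min\{b,2\Lambda r\}.$$

In particular, every solution has $(s,y)=0$. At such a point the first block of $F$ vanishes, and (1) says that $\Phi(t,x;\cdot)\le0$ on $Y$. By (14), this means $(t,x)\in Q$.

*Error bound.* If $s<b/\Lambda$, every $(0;g_k)$ is a feasible direction, and (14) with Lemma 1(i) gives $\Delta\le2\Lambda r$. If $s=b/\Lambda$, then $\Delta\le b=\Lambda s\le2\Lambda r$ again. By (12) and (3),

$$d(u)\le\Delta+\|(s,y)\|\le\min\{2b,4\Lambda r\}\le\min\{2b,Kr\}\le\kappa r^\theta.$$

*Chain property.* The payoff couples only equal or neighboring indices, so $F(E_k)\subset E_{k+1}$. The orthogonal projection onto $E_k$ maps $\mathcal C$ into itself, because it sends $g_j$ to $g_{\min\{j,k\}}$. It also does not increase the distance to any point of $E_k$. Hence $P_{\mathcal C}(E_k)\subset E_k$.

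**Example 2** (shared constraints)**.** Let $K=K(3b)$ and $M=\lfloor K/(180\varepsilon^2)\rfloor$. Then $M\ge K/(360\varepsilon^2)$, so $\tau^2=36M\varepsilon^2$ satisfies $1\le\tau^2\le K/5$. Take the payoff $s(b-t)-\langle x,y\rangle$, whose operator is

$$F(t,x;s,y)=(-s,-y;\ t-b,\ x).$$

Its linear part is a skew isometry, so (b2) holds. Write $R_i=\sum_{j\ge i}y_j$, with $R_{M+1}=0$, and let

$$\mathcal C=\big\{u:\ t\ge0,\ \ y\ge0,\ \ R_1=\tau s,\ \ s\le b/\tau^2,\ \ x_i\ge R_i+R_{i+1}\ \ (1\le i\le M)\big\}.$$

The last constraints couple the players: the second can use a coordinate only when the first has raised that coordinate and all earlier ones.

*Solution set.* Let $u\in\mathcal C$ and $r=r(u)$. The direction $(s,y;0,0)$ is feasible, so $\|(s,y)\|\le r$ by Lemma 1(i). Also $\|(s,y)\|\le(1+\tau)s\le2b$. Thus every solution has the form $u=(t,x;0,0)$ with $(t,x)\ge0$. For such $u$ and any $u'=(t',x';s',y')\in\mathcal C$,

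$$\langle F(u),u'-u\rangle=\frac1\tau\sum_iy_i'(t+\tau x_i-b).$$

Here $y'\ge0$, and $y'$ can be a positive multiple of any coordinate vector. So $u$ solves (1) exactly when $(t,x)\in Q$.

*Error bound.* We claim that $\Delta\le4\tau^2r$. Suppose instead that $\Delta>4\tau^2r$. Then $s\le r<b/\tau^2$. Let $k$ be the first index with $b-t-\tau x_k\ge\Delta/2$. Since $x\ge0$, we have $b-t\ge\Delta$. So for every $i<k$,

$$x_i>\frac{b-t-\Delta/2}{\tau}\ge\frac\Delta{2\tau}>2\tau r\ge2\tau s\ge R_i+R_{i+1}.$$

The coupling constraints before index $k$ are therefore slack. Hence the direction $e$ that raises $x_k$ and $y_k$ by $1$ and $s$ by $1/\tau$ is feasible. It has $\|e\|\le\sqrt3$ and

$$-\langle F(u),e\rangle=y_k+\frac{b-t-\tau x_k}\tau\ge\frac\Delta{2\tau}.$$

Lemma 1(i) gives $\Delta\le2\sqrt3\,\tau r\le4\tau^2r$, a contradiction. This proves the claim. By (12) and (3),

$$d(u)\le\Delta+\|(s,y)\|\le\min\{3b,5\tau^2r\}\le\min\{3b,Kr\}\le\kappa r^\theta.$$

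*Chain property.* Clearly $F(E_k)\subset E_k$. Given $u\in\mathcal C$, form $u^\flat$ by replacing both $x_{k+1}$ and $y_{k+1}$ by $R_{k+1}$ and setting all later coordinates to zero. This leaves $R_1,\dots,R_{k+1}$ unchanged and makes the later sums zero, so $u^\flat\in\mathcal C\cap E_{k+1}$. Moreover,

$$x_{k+1}^2+y_{k+1}^2\ge(R_{k+1}+R_{k+2})^2+(R_{k+1}-R_{k+2})^2\ge2R_{k+1}^2.$$

Thus $u^\flat$ is at least as close as $u$ to every point of $E_k$. Uniqueness of the projection gives $P_{\mathcal C}(E_k)\subset E_{k+1}$.

**Theorem 3.** *Let $\kappa\ge10$, $\theta\in(0,1]$, $\rho\in[0,1)$ and $0<\varepsilon\le\frac16$. Let $\mathbb H=\mathbb R^D\times\mathbb R^D$ with $D\ge2M+3$, where $M$ is taken from Example 1 in part (i) and from Example 2 in part (ii). There is a constant $c>0$, depending only on $\theta$, with the following properties.*

*(i) Every deterministic method that makes at most $c\,\kappa^{1/\theta}\varepsilon^{1-2/\theta}$ calls has error greater than $\varepsilon$ on some problem satisfying (b1)–(b5), in which $X,Y$ are polyhedra and $F$ is affine with skew linear part.*

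*(ii) There are fixed $u_0$, $f$ and an affine $F$ with skew linear part such that every deterministic method that makes at most $c\,\kappa^{1/\theta}\varepsilon^{-2/\theta}$ projections has error greater than $\varepsilon$ for some polyhedron $\mathcal C$ for which (b1)–(b4) hold. The method may know $F$ and $f$ completely.*

**Proof.** In Example 1 we have $M/2\ge K(18\varepsilon^2)/(192\varepsilon)$, and in Example 2 we have $M/2\ge K(27\varepsilon^2)/(720\varepsilon^2)$. By the definition of $K$, it suffices to defeat methods that make $N=\lfloor M/2\rfloor$ counted calls.

**Claim 1:** Rotated copies of the examples belong to the stated classes.

Let $W:\mathbb R^{1+M}\to\mathbb R^D$ have orthonormal columns $w_0,\dots,w_M$, with $w_0$ fixed in advance, and put $U=W\oplus W$. Use the feasible set $U\mathcal C$, the operator $UFU^{\mathsf T}$, the starting point $0$ and the contraction $u\mapsto\rho u+(1-\rho)Ua$. This contraction depends only on $w_0$.

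The projection onto $U\mathcal C$ is $UP_{\mathcal C}U^{\mathsf T}$, and its normal cone at $Uu$ is $UN_{\mathcal C}(u)+(\operatorname{ran}U)^\perp$. So the solution set is $US$, the viscosity solution is $Uu^*$, and distances and residuals of feasible points are preserved. In Example 1, (b5) is preserved too.

In Example 2, the operator agrees on $U\mathcal C$ with

$$(u^1,u^2)\mapsto(-u^2,\ u^1-bw_0).$$

We use this map instead. It satisfies (b2) and does not depend on $w_1,\dots,w_M$, so only projections reveal information in part (ii).

**Claim 2:** $W$ can be chosen so that the output $q_{N+1}$ satisfies $U^{\mathsf T}q_{N+1}\in E_N$.

Let $q_1,\dots,q_N$ be the query points. For $k=1,\dots,M$ in turn, choose a unit vector $w_k$ orthogonal to $w_0,\dots,w_{k-1}$ and to both blocks of every $q_i$ with $i\le\min\{k,N+1\}$. There are at most $M+2(N+1)<D$ such conditions.

This rule ensures $U^{\mathsf T}q_k\in E_{k-1}$ for $k\le N+1$. By (13), the answer to the $k$-th call then depends only on $q_k$ and $w_0,\dots,w_k$. Hence $q_{k+1}$ is determined before $w_{k+1}$ is chosen, and the construction is consistent.

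By Claim 2, $U^{\mathsf T}q_{N+1}$ vanishes in $M-N$ of the $M$ equal nonzero coordinates of $u^*$. Therefore

$$\|q_{N+1}-Uu^*\|^2\ge\|U^{\mathsf T}q_{N+1}-u^*\|^2\ge\frac{M-N}M\cdot\frac b4\ge\frac98\varepsilon^2>\varepsilon^2.\qquad\square$$

The last example shows that tuning the weights of Algorithm 1 cannot replace Algorithm 2.

**Example 3** (a planar problem on which Algorithm 1 is slow)**.** Take $M=1$, so that $\tau=6\varepsilon\le1$, and put $K=K(b)$. Let $\mathcal C=\mathbb R_+^2$ and $F=\nabla\Phi$, where

$$\Phi(t,x)=\frac1{2K}(b-t-\tau x)_+^2.$$

Then (b2) holds, and (b5) holds with a trivial second player. Keep $u_0=0$ and $f(u)=\rho u+(1-\rho)(-\frac14,0)$. We have $S=Q$ and $u^*=(0,\frac32\varepsilon)$. Raising $t$ shows that $r\ge\Delta/K$ on $\mathcal C$. So $d\le\min\{b,Kr\}$, and (b4) holds by (3).

Let $x_n$ be the second coordinate of $u_n$ in Algorithm 1, and suppose that $x_n\ge0$. The second component of $F$ is nonpositive everywhere. So the half-space in (2) is either $\{t\ge0\}$ or the whole plane, and projecting onto it leaves the second coordinate unchanged. At $v_n\in\mathcal C$, the second component of $F$ is at least $-\tau b/K$. Since $\zeta_n\le\zeta_0$, we get

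$$0\le x_{n+1}\le x_n+\zeta_0\tau b/K=x_n+54\zeta_0\varepsilon^3/K.$$

This holds for all $n$ by induction from $x_0=0$. Accuracy $\varepsilon$ requires $x_n\ge\varepsilon/2$, and hence

$$n\ge\frac{K}{108\,\zeta_0\varepsilon^2}=\frac{9^{1-1/\theta}}{108\,\zeta_0}\,\kappa^{1/\theta}\varepsilon^{-2/\theta},$$

whatever $\mu$ and $\beta_n$ are. For fixed $\zeta_0$, the worst-case cost of Algorithm 1 under (b1)–(b5) therefore exceeds the optimal cost by a factor of order at least $1/\varepsilon$.
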